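# Stationary Points in Unlinked Monotone Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum contrast estimator of Balabdaoui, Doss and Durot (2021) is a global minimizer of a non-convex criterion. Their algorithm checks much less: it stops when the gradient vanishes and no fitted value can profitably be split in two. We ask what this stopping rule guarantees statistically. It can fail to find the global minimizer, with probability bounded away from zero. Nevertheless, if the noise has a Pólya frequency density of finite order $\beta\ge2$, every fit that satisfies the rule converges at the minimax rate $n^{-1/(2\beta+1)}$. Under Gaussian noise, every such fit converges at the minimax rate $\log\log n/\log n$. Both rates are faster than those published for the global minimizer, and gradient descent attains them from any starting vector with distinct entries. In contrast, for a suitable Gaussian-mixture noise there are inconsistent strict local minimizers. The proofs rest on an oracle inequality obtained from the parity of a system of non-colliding particles.

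## 1. Introduction

When a covariate and a response are recorded in separate surveys, one sees samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ but no pairs. The unlinked regression model assumes only that
$$Y\overset{d}{=}m_0(X)+\epsilon, \tag{1}$$
with $\epsilon$ independent of $X$. If $m_0$ is non-decreasing and the distribution function $\Phi$ of $\epsilon$ is known, then $m_0$ can still be estimated (Carpentier and Schlüter, 2016).

Adapting an idea of Edelman (1988), Balabdaoui, Doss and Durot (2021), henceforth BDD, minimize
$$\mathbb M_n(\mathbf m)=\int\Big\{\mathbb H_n(y)-\frac1n\sum_{i=1}^n\Phi(y-m_i)\Big\}^2dy,\qquad \mathbf m\in\mathbb R^n,$$
where $\mathbb H_n$ is the empirical distribution function of the responses. The sorted $m_i$ are then assigned to the sorted covariates. For a global minimizer, BDD prove the $L_1$ rate $n^{-1/(4\beta+2)}$ under ordinary smooth noise of order $\beta$, and $(\log n)^{-1/4}$ under Gaussian noise.

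Their algorithm does not certify a global minimum. It verifies the first-order (Fenchel) conditions of their Section 5 and one curvature inequality for each fitted value. Are these local conditions alone enough to estimate $m_0$ optimally? BDD implement three noise families: Laplace, Gaussian, and mixtures of Gaussians. We show that the answer is yes for the first two, as instances of results on totally positive noise, and can be no for the third.

The optimal rates themselves are familiar. Dedecker, Fischer and Michel (2015) obtain $n^{-1/(2\beta+1)}$ for Wasserstein deconvolution, using a kernel estimator with a tuned bandwidth. The rate $\log\log n/\log n$ is due to Rigollet and Weed (2019) for shuffled regression and to Wu and Yang (2020) for Gaussian mixtures. Durot and Mukherjee (2024) treat unbounded regression functions and vanishing noise. These works concern other estimators.

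Closer to our question is the literature on optimization landscapes. Jin et al. (2016) show that an equally weighted Gaussian mixture likelihood can have bad local maxima. Chizat and Bach (2018) prove global convergence for weighted particles in a many-particle limit. The closest results we know use total positivity on the line:

- Logarajah, Knoblauch and Sharrock (2026) show that, with enough weighted particles, all local minima of a Gaussian kernel discrepancy have small values.
- Balanov and Bendory (2026) show that the population likelihood of a finite Gaussian mixture has no spurious local maxima when the weights are free and enough components are fitted. They also show that such maxima reappear in samples.

Both arguments use the stationarity equations for the weights. Here the weights are fixed at $1/n$, so those equations are unavailable. Moreover, we need bounds that are sharp up to constants, for the empirical criterion and an arbitrary monotone truth.

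Non-negative certificates built from determinants are classical; see Karlin (1968) and Schiebinger, Robeva and Recht (2018). Ours are integrals of determinants of the type studied by de Bruijn (1955). We read them as expected parities of non-colliding particles (Karlin and McGregor, 1959), quantities also used for annihilating Brownian motions (Tribe and Zaboronski, 2011). This reading bounds their size and oscillation however the fitted values are spaced.

Section 2 defines the fits we study and Section 3 gives their rates. Section 4 treats gradient descent, Section 5 gives the counterexample, and Section 6 lists open questions. Proofs are in the Appendix.

## 2. Stable Fits

### 2.1 Setup and Notation

Fix $K>0$. Let $\mathcal M_K$ be the set of non-decreasing right-continuous functions from $[0,1]$ to $[-K,K]$.

**Assumption A0.** The $X_i$ are i.i.d. with a continuous distribution function $F_0$ on $[0,1]$. The $Y_i$ are i.i.d. with distribution function $H_0$, and (1) holds with $m_0\in\mathcal M_K$.

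The two samples may depend on each other in any way.

**Assumption A1.** We have $\epsilon\overset d=\tau N+\sum_k\lambda_k(E_k-1)$, where $N$ is standard normal, the $E_k$ are standard exponential, all are independent, $\tau\ge0$, and $\sum_k\lambda_k^2<\infty$. The *order* $\beta$ is the number of non-zero $\lambda_k$ if $\tau=0$, and is infinite if $\tau>0$. We require $\beta\ge2$.

Let $f$ be the density of $\epsilon$. By Schoenberg (1951), these densities and the exponential ones ($\beta=1$) are exactly the centered *Pólya frequency* densities, those for which
$$\det[f(y_l-w_i)]_{i,l\le q}\ge0\quad\text{whenever } w_1<\dots<w_q,\ \ y_1<\dots<y_q. \tag{2}$$
Convolution with such a density does not increase the number of sign changes of a bounded function.

The class contains the Gaussian, Laplace, logistic and Gumbel laws, and the Gamma and symmetric Gamma laws with integer shape. A finite $\beta$ is the order of ordinary smoothness used by BDD. Under A1, $f$ is Lipschitz, $f'$ is integrable, and $f^{(k)}$ is a finite signed measure for every integer $k\le\beta$. Also, $Ee^{c_0|\epsilon|}<\infty$ for some $c_0>0$.

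Given $\mathbf m$, let $\widehat m$ be the right-continuous step function with $\widehat m(X_{(i)})=m_{(i)}$ that can jump only at $X_{(2)},\dots,X_{(n)}$. Let $\mu=n^{-1}\sum_i\delta_{m_i}$ and let $\mu_0$ be the law of $m_0(X)$. Put $D(t)=(\mu-\mu_0)((-\infty,t])$, so that $\|D\|_1$ is their Wasserstein distance. With $H_\mu(y)=\int\Phi(y-t)\,d\mu(t)$, put
$$\rho=H_\mu-\mathbb H_n,\qquad \xi=\mathbb H_n-H_0,\qquad R=\rho+\xi=f*D.$$
We write $\|\xi\|_{[k]}$ for the supremum of $\sum_{l\le k}|\int_{I_l}d\xi|$ over disjoint intervals $I_1,\dots,I_k$. Positive constants $c,C$ depend only on $f$, $K$ and the integer $k$ of Proposition 2. Throughout, $n\ge3$.

### 2.2 Stability and Global Optimality

Let $g$ and $G$ be the density and distribution function of $\epsilon-\epsilon'$, where $\epsilon'$ is an independent copy of $\epsilon$. Define
$$h(t)=-\int\Phi(y-t)\,d\rho(y)=\frac1n\sum_{l=1}^n\{\Phi(Y_l-t)-G(m_l-t)\}.$$
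Then $h'(t)=\int f(y-t)\,d\rho(y)$, and differentiation gives
$$\partial_i\mathbb M_n=-\frac2nh(m_i),\qquad \partial_i\partial_j\mathbb M_n=-\frac2nh'(m_i)1_{\{i=j\}}+\frac2{n^2}g(m_i-m_j). \tag{3}$$
The matrix $[g(m_i-m_j)]$ is positive semidefinite. If $m_i=m_j$, the second derivative in the direction that separates these two entries is a positive multiple of $-h'(m_i)$.

**Definition.** The vector $\mathbf m$, or the fit $\widehat m$, is *stable* if $h(m_i)=0$ for every $i$, and $h'(m_i)\le0$ whenever the value $m_i$ is repeated.

Every local minimizer is stable. So is every stationary point with distinct entries, even a saddle point. So is every vector at which BDD's Algorithm 1 stops by its curvature test, when run with integer counts and zero tolerance. The condition on $h'$ cannot be dropped, since the best constant fit is always stationary.

Results about global minimizers do not cover that algorithm, even asymptotically.

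**Proposition 1.** *Let the noise be Gaussian and $m_0\equiv0$. With probability bounded away from zero as $n\to\infty$, the best constant fit is a strict local minimizer of $\mathbb M_n$ and is not a global one.*

On this event, the algorithm started from a constant stops at once.

## 3. Convergence Rates of Stable Fits

Assumptions A0 and A1 are in force throughout this section.

### 3.1 An Oracle Inequality

A *list* is a sequence $W=(w_1\le\dots\le w_q)$ in which no value occurs more than twice. Set $u_i=f(\cdot-w_i)$ at a first occurrence and $u_i=-f'(\cdot-w_i)$ at a second. Define
$$\Delta_W(y)=\det[u_i(y_l)],\qquad Q_W=\int_{y_1<\dots<y_q}\Delta_W(y)\,dy.$$

Move each second occurrence to the right by $\eta$, and divide the determinant by $\eta$ once for each. The result converges in $L_1$ to $\Delta_W$ as $\eta\downarrow0$. Hence (2) gives $\Delta_W\ge0$ almost everywhere on increasing vectors. The $u_i$ are linearly independent, as their Fourier transforms show. Thus the integral of $\Delta_W^2$, which is their Gram determinant, is positive, and so $Q_W>0$.

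Let $E_W$ denote expectation for random points $B_1<\dots<B_q$ with density $\Delta_W/Q_W$. Put
$$\sigma(x)=(-1)^{\#\{l:B_l\le x\}},\qquad \phi_W(x)=E_W\sigma(x).$$
For a set of *nodes* $Z=\{z_1<\dots<z_p\}$, let $W$ list each node twice, write $\phi=\phi_W$, and define
$$\Psi(t)=\int\phi(y)f(y-t)\,dy.$$
Lemma 1 below shows that $0\le\Psi\le1$ and that $\Psi$ vanishes exactly on $Z$. Finally, let
$$S=\{t:h(t)=0,\ h'(t)\le0\}.$$

**Theorem 1.** *For every $\mathbf m$ and every set $Z\subset S$ of $p$ nodes,*
$$\|H_\mu-\mathbb H_n\|_\infty\le\int\Psi\,d\mu+\|\mathbb H_n-H_0\|_{[2p+1]}.$$

The inequality is deterministic. It holds for any data, with any mixture of translates of $\Phi$ in place of $H_0$. If BDD's algorithm stops with $p$ distinct values, these can serve as the nodes, and the first term is zero. In general $p$ could be large, so we select fewer nodes.

**Proposition 2.** *Fix an integer $2\le k\le\beta$ and put*
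$$r=n^{-1/(2k+1)},\qquad \Lambda=2Ee^{c_0|\epsilon|}\cdot\frac1n\sum_le^{c_0|Y_l|},\qquad \kappa=r^k\Lambda+\|\xi\|_{[\lceil1/r\rceil]}.$$
*Then $E\Lambda\le C$ and $E\kappa\le Cr^k$. Every stable fit satisfies*
$$\int e^{c_0|t|}d\mu(t)\le\Lambda\qquad\text{and}\qquad\|R\|_\infty\le C\kappa.$$

We measure the risk by the worst stable fit for each sample:
$$\mathcal R_n=\sup_{m_0\in\mathcal M_K}E\sup_{\widehat m\text{ stable}}\int_0^1|\widehat m-m_0|\,dF_0.$$
The proofs give measurable majorants of the inner supremum. Let $\mathcal R_n^*$ be the minimax risk over $\mathcal M_K$, among all estimators, when $F_0$ is uniform and the two samples are independent.

### 3.2 The Rate Under Ordinary Smooth Noise

**Theorem 2.** *If $\beta<\infty$, then*
$$\mathcal R_n\le Cn^{-1/(2\beta+1)}\qquad\text{and}\qquad\mathcal R_n^*\ge cn^{-1/(2\beta+1)}.$$

For Laplace noise this is $n^{-1/5}$ for all stable fits, against $n^{-1/10}$ for the global minimizer in BDD. The bound holds on the whole design interval. The fit uses neither a bandwidth nor the value of $K$.

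Inverting the convolution in Proposition 2 directly would lose a power of $n$. The following two propositions recover it. After a translation and possibly a reflection, we may take $\epsilon=\sum_{k\le\beta}\lambda_kE_k$ with $\lambda_1>0$. The operator $P=\prod_k(1+\lambda_k\,d/dt)$ then satisfies $Pf=\delta_0$. A *gap* is a component of $\mathbb R\setminus Z$. Nodes and list entries with out-of-range indices are read as $\pm\infty$.

**Proposition 3.** *Let $\beta<\infty$ and $Z\neq\emptyset$.*

1. *For all $t$, $\Psi(t)\ge c\min\{\operatorname{dist}(t,Z),1\}^\beta$.*
2. *The signed measure $\theta=P\phi$ consists of atoms at the nodes and a constant density on each gap. This density is non-negative on bounded gaps, and $\int_{[z_a,z_b]}e^{t/\lambda_1}d\theta(t)\le0$ for all $1\le a\le b\le p$.*

**Proposition 4.** *Let $\beta<\infty$, $Z\subset S\cap[-K-1,K+1]$, and $J_j=(z_{j-2\beta},z_{j+2\beta+1})$. Then*
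$$\sum_{j=1}^{p-1}\ \inf_{a\in\mathbb R}\ \sup_{J_j}|\rho-a\phi|\le C\Big(\int\Psi\,d\mu+\|\xi\|_{[2p+1]}\Big).$$

Theorem 1 bounds the largest residual. Proposition 4 bounds the *sum* of the local residuals by the same quantity, once a multiple of $\phi$ is removed from each. Proposition 3 supplies test functions that annihilate these multiples.

### 3.3 The Rate Under Gaussian and Other Smooth Noise

**Theorem 3.** *For every noise satisfying A1, $\mathcal R_n\le C\log\log n/\log n$. If $\tau>0$, in particular for Gaussian noise, then $\mathcal R_n^*\ge c\log\log n/\log n$.*

## 4. Computation

A stable fit can be found without computing curvatures. By (3), gradient descent takes the form
$$m_i\leftarrow m_i+\frac\eta n\sum_{l=1}^n\{\Phi(Y_l-m_i)-G(m_l-m_i)\},\qquad i=1,\dots,n. \tag{4}$$

**Theorem 4.** *Assume A1, with $\beta<\infty$ or $\tau>0$, and let $0<\eta<1/\|f\|_\infty$. For any data and any initial vector with distinct entries, the iteration (4) converges to a stable vector.*

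Under A0, the limit therefore attains the minimax rate. One can start from $m_i=Y_i$.

## 5. Beyond Pólya Frequency Noise

Some condition on the shape of $f$ is necessary.

**Theorem 5.** *There are a symmetric finite mixture of Gaussian densities $f$ and a two-valued $m_0$ with the following property under A0. Almost surely, for all large $n$, $\mathbb M_n$ has a strict local minimizer with $\int|\widehat m-m_0|\,dF_0>2$.*

This model is identifiable, since the characteristic function of the noise has isolated zeros.

## 6. Conclusions and Open Questions

For Gaussian noise and Pólya frequency noise of finite order $\beta\ge2$, the local conditions checked by BDD imply rate optimality. Three questions remain.

1. Our results concern exact stationarity. We do not bound the number of iterations of (4) needed to reach a given risk.
2. For noise of infinite order with $\tau=0$, such as the logistic, we do not claim that Theorem 3 is sharp.
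3. We have not characterized the noise densities for which all stable fits are consistent.

## Appendix A. Proofs

### A.1 Preparatory Lemmas

Let $s_x(y)=-1$ for $y\le x$ and $s_x(y)=1$ for $y>x$, so that $\sigma(x)=\prod_ls_x(B_l)$. The lists $W+t$ and $W-z$ have one entry inserted or deleted. Integrals of determinants are over increasing vectors.

For any list and any bounded functions $v,s$,
$$Q_WE_W\sum_l(-1)^{l-1}v(B_l)\prod_{l'\ne l}s(B_{l'})=\sum_i(-1)^{i-1}\Big(\int vu_i\Big)\int\Delta_W^{(i)}(y)\prod_ls(y_l)\,dy, \tag{5}$$
where $\Delta_W^{(i)}$ is the determinant of size $q-1$ without row $i$. To see this, move column $l$ to the front, which absorbs the sign. Summing over $l$ lets the first variable range over $\mathbb R$. Then expand along the first column.

**Lemma 1.** *Let $W$ list each node of $Z$ twice. Put $\zeta_x(y)=s_x(y)E_W[\sigma(x)\sigma(y)]$ and $b_j=2Q_{W-z_j}/Q_W>0$. For $t\notin Z$,*
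$$\Psi(t)=\frac{Q_{W+t}}{Q_W},\qquad\int\zeta_x(y)f(y-t)\,dy=\Psi(t)\phi_{W+t}(x). \tag{6}$$
*Both left sides vanish for $t\in Z$. Moreover, for some real coefficients $a_j$ and $a_j(x)$,*
$$\begin{aligned}\phi&=1+\sum_ja_j\Phi(\cdot-z_j)-\sum_jb_jf(\cdot-z_j),\\ \zeta_x&=s_x+a_0(x)+\sum_ja_j(x)\Phi(\cdot-z_j)-\sum_jb_j\phi_{W-z_j}(x)f(\cdot-z_j).\end{aligned} \tag{7}$$

*Proof.* In $\Delta_{W+t}$, move the row $f(\cdot-t)$ to the top. It passes an even number of rows. Expand along it. The sign of the term containing $f(y_l-t)$ is the parity of the number of other coordinates below $y_l$. Integrating against $1$, or against $\prod_ls_x(y_l)$, gives (6). For $t\in Z$, the same expansion is that of a determinant with a repeated row.

Next, $\sigma(y)=1-2\sum_l(-1)^{l-1}1_{\{B_l\le y\}}$. Apply (5) with $s=s_x$ and $v=s_x1_{(-\infty,y]}$. This gives
$$E_W[\sigma(x)\sigma(y)]=\phi(x)+\int_{-\infty}^ys_x\sum_ic_i(x)u_i,\qquad c_{2j}(x)=b_j\phi_{W-z_j}(x),$$
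because $\Delta_W^{(2j)}=\Delta_{W-z_j}$. The left side equals $1$ at $y=x$. Hence $\zeta_x-s_x$ is absolutely continuous with derivative $\sum_ic_i(x)u_i$, which is the second line of (7). Taking $s\equiv1$ gives the first. ∎

**Lemma 2.** *Let $\mathbf m$ be stable and let $2\le k\le\beta$ be an integer. Take finitely many disjoint bounded intervals, called cells. There is a set $Z\subset S$, with at most $k$ nodes in each cell and none elsewhere, such that every cell $J$ satisfies*
$$\int_J\Psi\,d\mu\le C|J|^k\mu(J)+k/n.$$

*Proof.* An entry of $\mathbf m$ outside $S$ is not repeated, and is a zero of $h$ with $h'>0$. If $a<b$ are two such entries, the first zero of $h$ after $a$ lies in $S\cap(a,b)$. Thus each component of $\mathbb R\setminus S$ has $\mu$-mass at most $1/n$.

If $S\cap J$ has fewer than $k$ points, select them all. Then $\Psi=0$ on $S\cap J$ and $\mu(J\setminus S)\le k/n$.

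Otherwise select $k$ of them. Since $|\phi|\le1$, the function $\Psi^{(k-1)}$ is Lipschitz, with constant at most the total variation norm of $f^{(k)}$. As $\Psi$ has $k$ zeros in $J$, Rolle's theorem gives $\Psi\le C|J|^k$ there. ∎

**Lemma 3.** *Let $\epsilon=\sum_{k\le\beta}\lambda_kE_k$ with $\beta<\infty$.*

1. *For every list, $w_{l-\beta}\le B_l\le w_{l+\beta}$ almost surely.*
2. *Suppose that the first $b$ entries of $W$ and $W'$ agree and lie in $[-K-1,K+1]$. Let $U$ be a function of $(B_l)_{l\le b-d}$ and $V$ a function of $(B_l)_{l\ge b}$, both bounded by $1$. Then*
$$|E_WU-E_{W'}U|+|\operatorname{Cov}_W(U,V)|\le Ce^{-cd}.$$
*The mirror statement holds for the last $b$ entries.*

*The constants do not depend on the spacing of the entries.*

*Proof.* By the $L_1$ approximation of Section 3.1, it suffices to treat lists with distinct entries, with $K+2$ in place of $K+1$.

*Random walks.* Take independent walks $\gamma_i^k=w_i+\sum_{l\le k}\lambda_lE_{il}$, $0\le k\le\beta$, with standard exponential $E_{il}$. Condition them on
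$$\max(\gamma_i^{k-1},\gamma_i^k)<\min(\gamma_{i+1}^{k-1},\gamma_{i+1}^k)\quad\text{for all }i,k. \tag{8}$$
Let $e_k$ be the density of $\lambda_kE_k$. For increasing vectors $x,y$, the determinant $\det[e_k(y_l-x_i)]$ equals $\prod_ie_k(y_i-x_i)$ if the vectors interlace, and zero otherwise. By the Cauchy–Binet formula, the endpoints $(\gamma_i^\beta)_i$ therefore have the law of $B$. Iterating (8) gives
$$w_{i-\beta}<\gamma_i^k<w_{i+\beta}\qquad(0\le k\le\beta), \tag{9}$$
which proves part 1.

*A common projection.* Put $M=2\beta$ and let $M+\beta<i\le b-M-\beta$. Given $\gamma_{i-M}$ and $\gamma_{i+M}$, the walks between them range over an open convex set $\mathcal P$ of dimension $d_0=(2M-1)\beta$. It is defined by (8) and the signs of the steps. By (9), all coordinates lie in $[-K-2,K+2]$. So the conditional law dominates $c$ times the uniform law on $\mathcal P$.

We claim that the projection $\mathcal C$ of $\mathcal P$ onto $\gamma_i$ does not depend on the two outer walks. The constraints on this block are strict inequalities between coordinates, so they generate a partial order on the positions. Prescribe the starting points, take the outer walks from one admissible configuration, and take $\gamma_i$ from another.

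These prescribed values respect the partial order. Two of them either come from the same configuration, or belong to the middle walk and an outer walk. In the latter case, $w_{i-\beta}$ or $w_{i+\beta}$ separates them in the same direction in every configuration. The remaining positions can now be filled one at a time, each strictly between its assigned predecessors and successors. This proves the claim.

*Minorization.* Let $\pi$ be the density of $\gamma_i$ under the uniform law on $\mathcal P$. By the Brunn–Minkowski inequality, $\pi^{1/(d_0-\beta)}$ is concave on $\mathcal C\subset\mathbb R^\beta$. If $o$ is the centroid of $\mathcal C$, then $o-(\mathcal C-o)/\beta\subset\mathcal C$. Hence, on $o+(\mathcal C-o)/2$, a non-negative concave function is at least $1/(2\beta+2)$ times its supremum. It follows that $\pi\ge c/\operatorname{vol}(\mathcal C)$ on this set.

Thus the conditional law of $\gamma_i$ dominates $c$ times a probability measure that does not depend on $\gamma_{i\pm M}$.

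*Conclusion.* The sequence $\gamma_b,\gamma_{b-1},\dots,\gamma_1$ is a Markov chain. Its transitions are the same for $W$ and $W'$, and given $\gamma_b$ it is independent of the walks with larger index. Averaging over $\gamma_{i-M}$ shows that the transition from $\gamma_{i+M}$ to $\gamma_i$ satisfies the same minorization. It therefore contracts total variation by a factor $1-c$.

At least $d/M-C$ such transitions fit between $b$ and $b-d$. So changing $\gamma_b$ changes the law of $(\gamma_l)_{l\le b-d}$ by at most $Ce^{-cd}$ in total variation. This gives both bounds. Reflection gives the mirror statement. ∎

### A.2 Proof for Section 2

**Proof of Proposition 1.** The best constant $\hat t$ solves $n^{-1}\sum_l\Phi(Y_l-\hat t)=1/2$. Let $\mathbb G_n$ be the empirical process of the responses. Taylor expansion gives $\sqrt n\,\hat t=\mathbb G_n\Phi/g(0)+o_P(1)$. With $a=\int_0^1g/g(0)$, it then gives
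$$\sqrt n\Big(h'(\hat t),\int_{\hat t}^1h\Big)=\mathbb G_n\Big(-f,\ \int_0^1\Phi(\cdot-t)\,dt-a\Phi\Big)+o_P(1).$$
The two functions on the right are linearly independent modulo constants, as the Fourier transforms of their derivatives show. The limit is therefore a non-degenerate normal vector.

With probability bounded away from zero, we thus have $h'(\hat t)<0$ and $\int_{\hat t}^1h>n^{-1/2}$. The first inequality makes the Hessian in (3) positive definite. By the second, moving one entry from $\hat t$ to $1$ changes $\mathbb M_n$ by $-2n^{-1}\int_{\hat t}^1h+O_P(n^{-2})$, which is negative outside an event of vanishing probability. ∎

### A.3 Proofs for Section 3

**Proof of Theorem 1.** The measure $d\rho$ has mass zero, and $\int s_x\,d\rho=-2\rho(x)$. Since $z_j\in S$, we have $\int\Phi(\cdot-z_j)\,d\rho=0$ and $\int f(\cdot-z_j)\,d\rho=-|h'(z_j)|$. Integrate (7) against $d\rho=dR-d\xi$ and use (6). This gives
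$$\int\Psi\,d\mu_0+\sum_jb_j|h'(z_j)|=\int\Psi\,d\mu-\int\phi\,d\xi \tag{10}$$
and
$$2\rho(x)=\sum_jb_j|h'(z_j)|\,\phi_{W-z_j}(x)+\int\Psi(t)\phi_{W+t}(x)\,d(\mu_0-\mu)(t)+\int\zeta_x\,d\xi. \tag{11}$$
Bound the expected parities in the first two terms of (11) by $1$, and apply (10):
$$\pm\rho(x)\le\int\Psi\,d\mu-\int\frac{\phi\mp\zeta_x}2\,d\xi.$$
Now $(\phi\mp\zeta_x)(y)/2=E_W[\sigma(y)1_{\{s_x(y)=\mp\sigma(x)\}}]$. For fixed $B$, the function inside the expectation is constant and equal to $\pm1$ on each of at most $2p+1$ intervals, and is zero elsewhere. Its integral against $d\xi$ is at most $\|\xi\|_{[2p+1]}$ in absolute value. ∎

The last argument also applies to $\phi$. So (10) yields
$$\int\Psi\,d\mu_0+\sum_jb_j|h'(z_j)|\le\int\Psi\,d\mu+\|\xi\|_{[2p+1]}. \tag{12}$$

**Proof of Proposition 2.** Clearly $E\Lambda\le C$. Unions of $q$ intervals have VC dimension $2q$, so $E\|\xi\|_{[q]}\le C\sqrt{q/n}$ (Devroye and Lugosi, 2001, Chapters 3–4). Hence $E\kappa\le Cr^k$.

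At an atom $z$ of $\mu$, the equation $h(z)=0$ gives
$$\frac1n\sum_l\Phi(Y_l-z)=\int G(t-z)\,d\mu(t)\ge\tfrac12\mu([z,\infty)).$$
The inequality between the outer terms extends to all $z$, by passing to the next atom. The left tail is treated in the same way. So, given the data, each tail of $\mu$ is at most twice that of $Y^*-\epsilon$, where $Y^*\sim\mathbb H_n$ is independent of $\epsilon$. This proves $\int e^{c_0|t|}d\mu\le\Lambda$.

For each integer $|i|\le1/r$, cut $[i,i+1)$ into $\lceil1/(r(1+i^2))\rceil$ equal cells. There are at most $C/r$ cells, and the one containing $t$ has length at most $Cr(1+t^2)$. Outside the cells, $\Psi\le1\le(2r|t|)^k$. Lemma 2 gives $p\le C/r$ nodes with
$$\int\Psi\,d\mu\le Cr^k\int(1+t^2)^kd\mu+\frac C{nr}\le Cr^k\Lambda.$$
Apply Theorem 1, noting that $\|\xi\|_{[aq]}\le a\|\xi\|_{[q]}$ for positive integers $a$. ∎

**Reduction to $\|D\|_1$.** Let $\mathbb F_n$ be the empirical distribution function of the covariates. Sublevel sets of $\widehat m$ and $m_0$ are nested intervals. Hence
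$$\int|\widehat m-m_0|\,dF_0=\int\big|F_0\{\widehat m\le w\}-F_0\{m_0\le w\}\big|\,dw\le\|D\|_1+2\|\mathbb F_n-F_0\|_\infty\max_i|m_i|.$$
By Proposition 2, $\max_i|m_i|\le C\log(n\Lambda)$. By Cauchy–Schwarz, the last term contributes at most $Cn^{-1/2}\log n$ to $\mathcal R_n$. It therefore suffices to bound $\|D\|_1$.

**Proof of Proposition 3.** *Part 1.* Let $d=\min\{\operatorname{dist}(t,Z),1\}>0$. Choose a smooth $\psi$ supported in $(t-d,t+d)$, with $\psi(t)=1$ and $|\psi^{(l)}|\le Cd^{-l}$ for $l\le\beta$. Put $v=P^*\psi$, where $P^*$ is the formal adjoint of $P$. Then $|v|\le Cd^{-\beta}$ and $\int v(y)f(y-w)\,dy=\psi(w)$ for every $w$.

Apply (5) to $W+t$ with $s\equiv1$. Only the row of $t$ contributes, so
$$Q_{W+t}\,E_{W+t}\sum_l(-1)^{l-1}v(B_l)=Q_W.$$
By Lemma 3(1), at most $2\beta+1$ terms of the sum are non-zero. By (6), $1\le Cd^{-\beta}\Psi(t)$.

*Part 2.* By (7), $\theta=1+\sum_ja_j1_{[z_j,\infty)}-\sum_jb_j\delta_{z_j}$. The bounded function $\Theta=e_1*\theta$ equals $1$ to the left of $z_1$. On every other gap it has the form $A+A'e^{-t/\lambda_1}$, and so is monotone. Also, $\Psi$ is the convolution of $\Theta$ with the Pólya frequency density $f(-\cdot)*e_2*\dots*e_\beta$.

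For small $\delta>0$, the function $\Psi-\delta$ has at least $2p$ sign changes. Hence so does $\Theta-\delta$. This forces $\Theta-\delta$ to be first negative and then positive on each of the $p$ gaps to the right of $z_1$. Letting $\delta\downarrow0$ gives
$$\Theta(z_j+)\le0\le\Theta(z_j-)\quad\text{for all }j.$$
Since $e^{t/\lambda_1}\theta$ is the derivative of $\lambda_1e^{t/\lambda_1}\Theta$, both sign claims follow. ∎

**Proof of Proposition 4.** For $0\le i\le p$, let $A_i=[z_i,z_{i+1})\cap\mathbb R$. Let $\omega_i$ be the supremum of $|\int_Id\xi|$ over intervals $I\subset A_i$. Split (11) as $2\rho=\sum_i\rho_i$, where $\rho_i$ contains the term of $z_i$ and the parts of the two integrals over $A_i$. Put
$$v_i=b_i|h'(z_i)|+\int_{A_i}\Psi\,d(\mu+\mu_0)+\omega_i,$$
omitting the first term if $i=0$. By (12), $\sum_iv_i\le2\int\Psi\,d\mu+2\|\xi\|_{[2p+1]}$. It is therefore enough to prove
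$$\inf_a\sup_{J_j}|\rho_i-a\phi|\le Cv_ie^{-c|i-j|}. \tag{13}$$

By Lemma 3(1), at most $C$ of the points $B_l$ lie in $A_i$. Hence $|\rho_i|\le Cv_i$, which proves (13) when $|i-j|\le C$.

Suppose $i>j+C$ and $x\in J_j$. Let $W'$ be $W-z_i$, or $W+t$ with $t\in A_i\setminus Z$. Then $W$ and $W'$ share their first $2i-2$ entries. Under both laws, $\sigma(x)$ is the same function of $(B_l)_{l\le2j+5\beta}$. Lemma 3(2) gives
$$|\phi_{W'}(x)-\phi(x)|\le Ce^{-c(i-j)}.$$

Next let $N_i=\int_{A_i}\sigma\,d\xi$. It is bounded by $C\omega_i$ and is determined by $(B_l)_{l\ge2i-C}$. Since $s_x=1$ on $A_i$, the covariance bound gives
$$\int_{A_i}\zeta_x\,d\xi=E_W[\sigma(x)N_i]=\phi(x)E_WN_i+O(\omega_ie^{-c(i-j)}).$$
These two estimates prove (13) in this case.

If $i<j-C$, count the points from the right and use the mirror statement. As $W'$ has odd length, $\phi_{W'}$ is now close to $-\phi$ on $J_j$. Also, $s_x=-1$ on $A_i$. Neither sign depends on $x\in J_j$, so (13) follows again. ∎

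**Proof of Theorem 2.** Take $k=\beta$ in Proposition 2 and write $\bar\mu=\mu+\mu_0$. For smooth compactly supported $\chi$,
$$\int\chi D=\int(P^*\chi)R. \tag{14}$$

*Step 1: both measures lie near the nodes.* Apply (14) to fixed non-negative bumps in $(K,K+1)$ and $(-K-1,-K)$. This gives $\mu\{|t|\ge K+1\}\le C\kappa$.

Partition $[-K-1,K+1)$ into cells with lengths in $[r/2,r]$, and take $Z$ from Lemma 2. Then $p\le C/r$ and $\int\Psi\,d\mu\le C\kappa$. By (12), $\int\Psi\,d\bar\mu\le C\kappa$.

If $Z$ is empty, then $\Psi\equiv1$ and $\kappa\ge c$. In that case (17) below follows from $\|D\|_1\le C\Lambda^{1/2}$. Otherwise,
$$\operatorname{dist}(t,Z)\le\min\{\operatorname{dist}(t,Z),1\}\,(|t|+K+1).$$
Proposition 3(1), Cauchy–Schwarz and Jensen's inequality now give
$$T:=\int\operatorname{dist}(t,Z)\,d\bar\mu(t)\le C\kappa^{1/\beta}\Lambda^{1/2}. \tag{15}$$

For a gap $I$, let $T_I$ be the part of this integral over $I$. Let $D_I$ be the value of $D$ at the midpoint if $I$ is bounded, and zero otherwise. Fubini's theorem gives $\int_I|D-D_I|\le T_I$.

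*Step 2: test functions.* Call a gap *long* if its length is at least $r'=r/(4\beta)$. The components of the complement of the long gaps are closed intervals, which we call *clusters*. An interval shorter than $r/2$ meets at most two cells. So each cluster has at most $2\beta$ nodes and length less than $r/2$.

Fix a bounded long gap $I=(z_j,z_{j+1})$. Let $\Gamma$ be the union of its two adjacent clusters, and let $A\ge0$ be the density of $\theta$ on $I$. Choose smooth functions as follows, with the derivative bounds holding for $l\le\beta$:

- $\chi_0$ is supported in $I$, with $\int\chi_0=|I|$ and $|\chi_0^{(l)}|\le C|I|^{-l}$.
- $\chi_1$ equals $e^{t/\lambda_1}$ on $\Gamma$ and is supported within distance $r'/2$ of $\Gamma$. It has integral zero over each long gap, and $|\chi_1^{(l)}|\le Cr^{-l}$.

To construct $\chi_1$, cut off $e^{t/\lambda_1}$ and subtract bumps of width of order $r$ in the adjoining long gaps.

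Proposition 3(2), applied to the closed interval $I\cup\Gamma$, gives
$$\int\chi_1\,d\theta=\int_\Gamma e^{t/\lambda_1}d\theta\le-\int_Ie^{t/\lambda_1}d\theta\le-cA|I|.$$
Also, $\int\chi_0\,d\theta=A|I|$ and $\int\chi_1\ge0$. So for some $\alpha\in[0,C]$, the function $\chi=\chi_0+\alpha\chi_1$ is supported in $J_j$ and satisfies
$$\int(P^*\chi)\phi=\int\chi\,d\theta=0,\qquad\int\chi\ge|I|,\qquad\|P^*\chi\|_1\le Cr^{1-\beta}.$$

*Step 3: summation.* Put
$$\eta_j=\inf_a\sup_{J_j}|\rho-a\phi|+\sup_{x,y\in J_j}|\xi(x)-\xi(y)|.$$
The intervals $J_j$ split into at most $4\beta+1$ families of disjoint intervals. Together with Proposition 4, this gives $\sum_j\eta_j\le C\kappa$.

Since $R=\rho+\xi$, $|\xi|\le\kappa$ and $\int P^*\chi=\int\chi$, equation (14) yields
$$\Big|\int\chi D\Big|\le\kappa\int\chi+Cr^{1-\beta}\eta_j.$$
On the other hand, $|\int\chi(D-D_I)|\le CT_I+Cr\bar\mu(J_j)$. Therefore
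$$|I|\,|D_I|\le\kappa|I|+C\{r^{1-\beta}\eta_j+T_I+r\bar\mu(J_j)\}. \tag{16}$$

The set $\Gamma$ has length at most $r\le C|I|$, and $|D-D_I|\le\bar\mu(J_j)$ on it. So a constant multiple of the right side of (16) bounds $\int_{I\cup\Gamma}|D|$. The unbounded gaps contribute at most $T$. If there is no bounded long gap, the single cluster contributes at most $r$. Summing, and using (15),
$$\|D\|_1\le C\big(r+r^{1-\beta}\kappa+\kappa^{1/\beta}\Lambda^{1/2}\big). \tag{17}$$
The right side does not depend on the stable fit. Since $\beta\ge2$, its expectation is at most $Cr$.

*Lower bound.* We use the standard hypercube construction. Fix a non-zero smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$. Let $\psi_j=\psi((\cdot-t_j)/r)$ be of order $1/r$ copies with disjoint supports in $[-K/2,K/2]$. For small fixed $a>0$ and $\omega_j\in\{0,1\}$, consider the densities
$$\frac1{2K}+ar^\beta\sum_j\omega_jP\psi_j\quad\text{on }[-K,K].$$
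Let $m_0$ be the corresponding quantile function.

Switching $\omega_j$ changes $m_0$ by at least $cr^2$ in $L_1$, for small $r$, on intervals that are disjoint for different $j$. It changes the density of $Y$ by $ar^\beta\psi_j$. That density is bounded below on $[-K/2,K/2]$, so the squared Hellinger distance is at most $Ca^2r^{2\beta+1}=Ca^2/n$. Assouad's lemma gives $\mathcal R_n^*\ge cr$. ∎

**Proof of Theorem 3.** We use moment comparison, as in Kong and Valiant (2017), Rigollet and Weed (2019), and Wu and Yang (2020). Take $k=2$ in Proposition 2.

We have both $|R(y)|\le C\kappa$ and $|R(y)|\le C\Lambda e^{-c_0|y|}$. Hence $|R(y)|\le C\sqrt{\kappa\Lambda}\,e^{-c_0|y|/2}$. For complex $s$ in a small fixed disc around zero,
$$\Big|\int e^{st}d(\mu-\mu_0)(t)\Big|=\frac{|s\int e^{sy}R(y)\,dy|}{|Ee^{s\epsilon}|}\le C\sqrt{\kappa\Lambda}.$$
By Cauchy's estimates, the first $q$ moments of $\mu$ and $\mu_0$ differ by at most $(Cq)^q\sqrt{\kappa\Lambda}$.

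Let $q$ be even and let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Jackson's theorem gives a polynomial $\Pi$ of degree at most $q$ that is within $C/q$ of $\psi$ on $[-4K,4K]$. Being bounded there, it has coefficients at most $C^q$. Chebyshev's growth bound gives
$$|\psi(t)-\Pi(t)|\le C/q+C\{t/(2K)\}^q\quad\text{for all }t.$$
Since $\int\{t/(2K)\}^qd\mu_0\le2^{-q}$, Kantorovich duality yields
$$\|D\|_1\le C/q+(Cq)^q\sqrt{\kappa\Lambda}.$$
Now $E\sqrt{\kappa\Lambda}\le Cn^{-1/5}$. Taking $q\sim\log n/(10\log\log n)$ proves the upper bound.

For the lower bound, compare the uniform law on $[-K,K]$ with its $q$-point Gauss quadrature. Their quantile functions are at least $c/q$ apart in $L_1$, and their first $2q-1$ moments agree. Since $\|f^{(l)}\|_1\le\tau^{-l}\sqrt{l!}$, Taylor's formula bounds the $L_1$ distance between the two densities of $Y$ by $2(K/\tau)^{2q}/\sqrt{(2q)!}$. This is $o(1/n)$ for $q=\lceil2\log n/\log\log n\rceil$. Le Cam's two-point bound completes the proof. ∎

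### A.4 Proofs for Sections 4 and 5

**Proof of Theorem 4.** The iteration is gradient descent with step $\eta$ on $n\mathbb M_n/2$. Both $|h'|$ and $g$ are at most $\|f\|_\infty$. By (3), the gradient is Lipschitz with constant $L=2\|f\|_\infty$. As $\eta<2/L$, the criterion does not increase. Its sublevel sets are bounded (BDD, proof of Proposition 2), so the iterates are bounded.

Up to an additive constant,
$$n^2\mathbb M_n(\mathbf m)=\sum_{i,l}E|m_i+\epsilon-Y_l|-\frac12\sum_{i,l}E|m_i-m_l+\epsilon-\epsilon'|,$$
with the data held fixed. This is analytic if $\tau>0$. If $\beta<\infty$, it is an exponential polynomial on each of finitely many polyhedra.

In both cases it is continuous and subanalytic, and so has the Kurdyka–Łojasiewicz property (Bolte, Daniilidis and Lewis, 2007). For a function with this property and an $L$-Lipschitz gradient, bounded below, every bounded gradient sequence with step less than $2/L$ converges to a stationary point (Attouch, Bolte and Svaiter, 2013, Theorem 3.2).

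To see that the limit is stable, we use a discrete form of the repulsion argument of Logarajah et al. (2026). The map $t\mapsto t+\eta h(t)$ is strictly increasing, so the entries stay distinct. Suppose two of them tend to a point where the limiting $h'$ is positive. The functions $h'$ converge uniformly, so the distance between these entries eventually increases at every step. It cannot then tend to zero. ∎

**Proof of Theorem 5.** Let $\mu_0=(\delta_{-\pi}+\delta_\pi)/2$ and $\mu=(\delta_{-z}+\delta_z)/2$, with $0<z<\pi$. The population version of $h$ is the odd function $u=g*D$. We have
$$\begin{aligned}U(z)&:=2u(z)=\int_z^\pi\{g(s-z)-g(s+z)\}\,ds,\\ V(z)&:=2u'(z)=g(0)+g(2z)-g(\pi-z)-g(\pi+z).\end{aligned}$$

First replace $g$ by $g_*(s)=1+c_2\cos2s+c_3\cos3s$, with $c_2=1/8$ and $c_3=3\sqrt3\,c_2/8$. Then
$$U(\pi/6)=-\frac{\sqrt3}4c_2+\frac23c_3=0,\qquad V(\pi/6)=-\frac{c_2}2<0.$$
Also, $U'(z)=V(z)-g_*(0)+g_*(2z)$ is negative at $\pi/6$, so $U$ changes sign there. Consequently, if a positive multiple of $g$ is close enough to $g_*$ uniformly on $[-2\pi,2\pi]$, there is $z\in(0,1)$ with $U(z)=0$ and $V(z)<0$.

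To obtain such a $g$, take $f$ proportional to
$$e^{-y^2/T^2}\big(1+\sqrt{2c_2}\cos2y+\sqrt{2c_3}\cos3y\big),$$
which is positive. As $T\to\infty$, averaging over the period shows that a multiple of $g$ tends to $g_*$ locally uniformly. Fix a large $T$. Then approximate $f$ in $L_2$ by a symmetric finite Gaussian mixture. This changes $g$ arbitrarily little in supremum norm.

Now put $\lfloor n/2\rfloor$ entries of $\mathbf m$ at $t_1$ and the rest at $t_2$. As a function of $(t_1,t_2)$, the criterion converges almost surely, locally uniformly, to its population version. At $(-z,z)$, that version has zero gradient and a Hessian at least $-u'(z)>0$ times the identity. So the restricted criterion has local minimizers $(\hat t_1,\hat t_2)\to(-z,z)$.

At these points $h(\hat t_k)=0$ and $h'(\hat t_k)\to u'(z)<0$, for $k=1,2$. By (3), the full gradient vanishes and the full Hessian is eventually positive definite. The loss tends to $\pi-z>2$. ∎
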